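\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cert}{\operatorname{cert}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\bf Or's of And's from a Samplable Prior with Independent Patterns Are Learnable in Quasi-Polynomial Time under Every Fixed Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm for learning a disjunction of conjunctions (an \textit{or} of \textit{and}'s, or DNF formula) that has been drawn from a known prior. The prior chooses $M$ conjunctions, called \emph{patterns}, independently. Each comes from an arbitrary law that the learner can sample, and each may contain any number of the $n$ available literals. The distribution of the observations is arbitrary and unknown, but it is fixed before the patterns are drawn. From random examples alone, the algorithm reaches expected error $\varepsilon$ in time $\exp(O(\log^2 n\,\log^2(nM/\varepsilon)))$. The best earlier bound that we know of in this setting is the worst-case bound for DNF, which is exponential in $n^{1/3}$. The algorithm tolerates class-conditional label noise at unknown rates bounded below $1/2$. It extends to weakly dependent patterns, and to disjunctions of independent CNF formulas of polylogarithmic width. The proof rests on a dichotomy. Either a few literals of a pattern suffice to cancel the contribution of all the other patterns to the labels, or a short message certifies that an observation satisfies a constant fraction of the pattern's remaining literals. The output classifier has quasi-polynomial size and need not be a sparse pattern set.
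\end{abstract}

\section{Introduction}
We ask whether a prior over rule sets can make learning computationally feasible. Wang, Rudin, Doshi-Velez, Liu, Klampfl and MacNeille \cite{boa} introduced the Bayesian Or's of And's (BOA) model and argued that its prior reduces computation. Their evidence is a pair of bounds on the maximum a posteriori (MAP) solution: it has few patterns, and each has large support. These bounds shrink the search space but leave it exponentially large. Their pattern-level search therefore mines only short patterns, and their literal-level search has no guarantee on its running time.

A \emph{literal} is a Boolean test on an observation, a \emph{pattern} is a conjunction of literals, and a \emph{pattern set} predicts $1$ when at least one of its patterns applies. Listing all patterns of length $L$ over $n$ literals takes time $n^{O(L)}$. For some priors this is enough. If each literal asks for a uniformly random value of a new attribute, then a long pattern almost never applies, and we may take $L$ to be logarithmic. In general, however, large support does not force a pattern to be short. Negative literals such as `occupation is not farming' and thresholds such as `age is at least 21' each exclude few observations, so a pattern can contain very many of them. A prior can also correlate the literals within a pattern in any way it likes. When neither the lengths nor the distribution of the observations is restricted, the best published running time that we know of is exponential in $n^{1/3}$ \cite{ks}.

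We show that one feature of the BOA prior brings this down to quasi-polynomial time: \emph{the patterns are chosen independently of one another}. We need to be able to sample the prior, and the distribution of the observations must not depend on the realized pattern set. We assume nothing else about that distribution or about the law of a single pattern. For polynomially many patterns and inverse-polynomial error, the running time is $n^{O(\log^3 n)}$. Independence can be relaxed to an upper bound on the prior odds of adding one pattern, which we call \emph{stability}. An inequality of the same kind drives the minimum-support theorems of \cite{boa}.

A single pattern is easy to learn: keep the literals that no positive example violates \cite{valiant}. The difficulty is that the other patterns also produce positive examples. Our algorithm guesses a short list $U$ of literals from the pattern of interest. That pattern vanishes wherever $U$ is violated, so those observations can serve as a control group. The algorithm tries to weight them so as to cancel the response of a typical pattern set from the prior. We call such a weighting a \emph{filter}. By independence, it also cancels the response of the actual other patterns, and then the literals of the pattern can be read off together.

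A useful filter need not exist, and the main point of the paper is that its failure is equally useful. By convex duality, failure gives a function of small norm, in the span of samples from the prior, that nearly vanishes wherever $U$ is violated. Suppose that at some observation these functions are large for most $U$. We show that a message of polylogarithmic length then certifies that the observation satisfies a constant fraction of the pattern's literals, however many there are. After logarithmically many rounds, either a filter has worked or the entire pattern has been certified. The algorithm enumerates all possible transcripts of this process.

Our results concern computational complexity. We do not compute the MAP solution, the algorithm is not practical as it stands, and we report no experiments.

\section{Related Work}
Valiant \cite{valiant} asked whether DNF formulas can be learned efficiently under every distribution. Klivans and Servedio \cite{ks} learn formulas with $M$ terms in time $2^{O(n^{1/3}\log n\log M)}$. Daniely and Shalev-Shwartz \cite{dss} rule out polynomial time under an assumption on refuting random $k$-SAT. Under the uniform distribution long terms can be ignored, which gives quasi-polynomial time \cite{verbeurgt}. Polynomial time is possible under the uniform distribution with membership queries \cite{jackson}, and under smoothed product distributions without them \cite{kst}. Alman, Nadimpalli, Patel and Servedio \cite{anps} reach quasi-polynomial time under every distribution for formulas whose terms all have the same length. Their targets are worst-case, and their algorithm uses membership queries.

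Random DNF formulas have been learned in polynomial time by Jackson and Servedio \cite{js}, by Jackson \emph{et al.}~\cite{jlsw} and by Sellie \cite{sellie}. In those works the examples are uniform and the terms are uniformly random of logarithmic length. Angluin \emph{et al.}~\cite{aekr} prove statistical query lower bounds for random formulas under adversarially chosen distributions. Our order of quantifiers (for every distribution, for most targets) is that of Nanashima's heuristic learning model \cite{nanashima}. Karchmer \cite{karchmer} studies a stronger model and learns depth-two formulas whose bottom gates come from a fixed list of polynomial size. He also uses samples from the prior as predictive features. In our setting the list of possible patterns can be exponentially large.

We borrow several tools. Our filters balance features between two groups, in the spirit of kernel mean matching \cite{kmm}. Our certificates use Aaronson's observation that the outcomes of many measurements on a quantum state have a short approximate classical description \cite{aaronson}. We use it in its matrix multiplicative weights form \cite{trw,achkn} and include the proof. The handling of label noise follows Kearns \cite{kearns}, and the reduction to a finite list of observations is a leave-one-out argument as in \cite{hlw}. Stability is modeled on local stability of point processes \cite{km}. Our contribution is the dichotomy between filters and certificates, and the learning theorem that follows from it.

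\section{Or's of and's with a stable prior}\label{sec:model}
We identify an observation with the vector $x\in\{0,1\}^n$ of the values of its literals, where $n\ge2$. Negations, thresholds and other tests are simply further coordinates. Let $v_i(x)=1-x_i$ indicate that literal $i$ is violated. A pattern is a set $a\subseteq[n]$, with $a(x)=\prod_{i\in a}x_i$. A pattern set $A$ is a finite multiset of patterns, and
\[
f_A(x)=\begin{cases}1& a(x)=1\text{ for some }a\in A,\\0&\text{otherwise.}\end{cases}
\]
We write $A-a$ for $A$ with one copy of $a$ removed.

\subsection{Prior}
Let $\Lambda\ge1$, let $\pi$ be a law on patterns, and let $Q$ be a law on pattern sets. A prior $P$ on pattern sets is \emph{$\Lambda$-stable with reference laws $(\pi,Q)$} if, for every function $G\ge0$,
\begin{equation}\label{eq:stable}
\E_{A\sim P}\sum_{a\in A}G(a,A-a)\ \le\ \Lambda\,\E_{a\sim\pi,\,A'\sim Q}\,G(a,A'),
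\end{equation}
where $a$ and $A'$ on the right are independent. Up to the factor $\Lambda$, a pattern and the rest of the set behave as if they were drawn separately.

\begin{prop}\label{prop:priors}
The following priors are stable.
\begin{enumerate}
\item[(a)] \emph{Independent patterns.} If $M$ patterns are drawn independently from laws $\pi_1,\dots,\pi_M$, then we may take $\Lambda=M^2$.
\item[(b)] \emph{Poisson prior.} If the number of patterns is Poisson with parameter $\lambda$, possibly truncated from above, and the patterns are i.i.d.\ from any law, then we may take $\Lambda=\max\{1,\lambda\}$.
\item[(c)] \emph{Beta-Binomial prior.} Fix disjoint pools of patterns in advance. Independently for each pool $l$, draw $p_l\sim\mathrm{Beta}(\alpha_l,\beta_l)$ with $1\le\alpha_l\le\beta_l$, and include each pattern of the pool independently with probability $p_l$. If $M\ge\E|A|$ is a positive integer, then this prior conditioned on $|A|\le M$ has $\Lambda=2M^2$.
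\end{enumerate}
\end{prop}
Parts (b) and (c) are the two priors of \cite{boa}, with an arbitrary pattern generator and with arbitrary fixed pools. The reference laws are given in the proof. In (c), taking $M\ge\E|A|/\varepsilon$ removes at most $\varepsilon$ of the prior mass.

\subsection{Likelihood}
A distribution $D$ on $\{0,1\}^n$ is fixed first. It is unknown to the learner and may depend on $P$. Then $A\sim P$ is drawn. The examples $(x,y)$ are independent given $A$, with $x\sim D$ and
\[
\Pr(y=1\mid x)=\rho_+\ \text{ if }f_A(x)=1,\qquad \Pr(y=0\mid x)=\rho_-\ \text{ if }f_A(x)=0.
\]
This is the BOA likelihood. We assume $\rho_+,\rho_-\ge(1+\Delta)/2$ for some $\Delta\in(0,1]$. The error of a classifier $h$ is $\err(h)=D(h\ne f_A)$.

The learner is given $n$, $\Lambda$, $\Delta$, a target error $\varepsilon\in(0,1/2]$, and samplers for $\pi$ and $Q$. We count a call to a sampler, or an evaluation of a sampled pattern set, as one step. Polynomial-time samplers therefore change our running times only by a polynomial factor.

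\section{Inference with Filters and Certificates}\label{sec:alg}
We describe the algorithm in a simplified setting, to which the proof of Theorem~\ref{thm:main} reduces the general one. In this section $D$ is the uniform distribution on a \emph{known} list of $s$ observations. Labels are accessed through \emph{queries}: for a function $\chi$ with $|\chi|\le1$, a query returns $\E_D[\chi f_A]$ to within a tolerance $\iota$. The number of queries and the tolerance will not depend on $s$.

Set $\delta=\varepsilon\Delta/20$ and $Z=n\Lambda/\delta$, and define the following in order:
\begin{gather*}
R=\lceil3\ln Z\rceil,\qquad W=\lceil\Lambda/\delta^2\rceil,\qquad \theta=\frac{\delta}{10WRn},\qquad \gamma=\frac{\delta\theta^2}{2n\Lambda},\qquad\beta=\frac\gamma4,\\
j=\lceil14\ln(1/\beta)\rceil,\qquad N=n^j,\qquad \kappa=\frac{4nNR\Lambda}{\beta\delta},\qquad K=2\kappa j,\qquad H=(2n+1)^{\lceil70\ln N\rceil+1},\\
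\zeta=\frac{\delta}{\Lambda RH^R},\qquad B=2N(NH)^{R+1},\qquad \iota=\min\Big\{\frac{\theta\zeta}{K},\frac\delta B\Big\}.
\end{gather*}
It is important that $1/\gamma$ is only polynomial in $Z$, and that it is fixed before $j$ and $\kappa$.

Draw a \emph{reference sample} $A_1,\dots,A_{N_0}$ from $Q$, where $N_0$ is the least integer such that $N_0\ge K^4\gamma^{-2}\ln(2s^2/\delta)$ and $nN_0$ is a perfect square. Define the feature vector
\[
\psi(x)=\frac1{\sqrt{nN_0}}\big(v_\ell(x)f_{A_u}(x)\big)_{\ell\in[n],\,u\in[N_0]},\qquad\|\psi(x)\|\le1.
\]
For a vector $g$ we write $g(x)=\langle g,\psi(x)\rangle$.

The algorithm builds a tree without looking at any labels. Each node $c$ has a \emph{cell} $X_c$, which is a nonempty subset of the list, and a \emph{certified set} $C_c\subseteq[n]$. The cell of the root is the whole list, and its certified set is empty. A node is \emph{active} if its depth is less than $R$ and $D(X_c)\ge\zeta$. We write $\E_c$ and $\Pr_c$ for expectation and probability under $D$ conditioned on $X_c$.

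\subsection{Filters}
Let $c$ be active and let $U=(i_1,\dots,i_j)\in[n]^j$. Let $U(x)=x_{i_1}\cdots x_{i_j}$, and let $t_U(x)=v_{i_1}(x)+\dots+v_{i_j}(x)$. Define $g_{c,U}$ to be the minimizer of the strongly convex function
\begin{equation}\label{eq:J}
J(g)=\E_c\big[U(x)\,(1-g(x))_+^2\big]+\gamma\Big(\|g\|^2+\kappa\,\E_c\big[t_U(x)\,g(x)^2\big]\Big).
\end{equation}
The associated \emph{filter} is
\begin{equation}\label{eq:filter}
\varphi_{c,U}(x)=U(x)\,(1-g_{c,U}(x))_+-\gamma\kappa\,t_U(x)\,g_{c,U}(x).
\end{equation}
It is nonnegative where $U$ holds, and its values elsewhere serve to cancel the response of pattern sets from $Q$. At a point where $U$ holds, either the filter exceeds $1/2$ or $g_{c,U}$ is at least $1/2$.

For each literal $\ell$ the algorithm obtains an estimate $\hat m_\ell$ of $\E_c[\varphi_{c,U}\,v_\ell\,f_A]$ to within $\theta$. It then forms the candidate pattern
\begin{equation}\label{eq:read}
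b_{c,U}=\{\ell\in[n]:\hat m_\ell\le2\theta\}.
\end{equation}

\subsection{Certificates}
Let $\cG_c$ be the span of the vectors $g_{c,U}$ over all $U\in[n]^j$, so that $\dim\cG_c\le N$. Let $k(x)$ be the orthogonal projection of $\psi(x)$ onto $\cG_c$. All matrices below act on $\cG_c$. For a sequence $V$ of literals, counted with multiplicity, put
\[
\Sigma_i=\E_c\big[v_i(x)\,k(x)k(x)^\top\big],\qquad T_V=I+\kappa\sum_{i\in V}\Sigma_i,\qquad r_V(x)=k(x)^\top T_V^{-1}k(x).
\]
The \emph{residual} $r_V(x)$ is a soft squared distance from $k(x)$ to the span of the observations that violate $V$. Write $Vi$ for $V$ followed by $i$, so that $r_{Vi}\le r_V$. If $x$ violates $i$, then $r_{Vi}(x)$ is typically tiny. A residual that barely drops is therefore evidence that $x$ satisfies $i$.

Fix $V$ of length less than $j$. If $r_V(x)<\beta$, we set $\cert_V(x)=\emptyset$. Otherwise define
\[
w=\frac{T_V^{-1/2}k(x)}{\sqrt{r_V(x)}},\qquad F_i=I-\big(I+\kappa T_V^{-1/2}\Sigma_iT_V^{-1/2}\big)^{-1}.
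\]
Then $\|w\|=1$ and $0\preceq F_i\preceq I$, the matrices $F_i$ do not depend on $x$, and
\begin{equation}\label{eq:q}
q_i:=w^\top F_iw=1-\frac{r_{Vi}(x)}{r_V(x)}.
\end{equation}
The following loop compresses the numbers $q_1,\dots,q_n$. It starts from $\Theta=0$.
\begin{itemize}
\item Let $\sigma=e^\Theta/\tr e^\Theta$. For each $i$, compute a number $p_i$ within $1/100$ of $\tr(F_i\sigma)$, by a deterministic routine that does not look at $x$.
\item If some $i$ has $|q_i-p_i|>1/4$, take the first such $i$, add $\frac18\operatorname{sign}(q_i-p_i)F_i$ to $\Theta$, and repeat.
\item Otherwise stop, and set $\cert_V(x)=\{i:p_i\le1/2\}$.
\end{itemize}
For each $V$ of length less than $j$, we partition $X_c$ according to the value of $\cert_V$. Each part is the cell of a child of $c$, whose certified set is the union of $C_c$ with that value. We call these the \emph{$V$-children} of $c$. Inactive nodes have no children.

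\subsection{Tours and overlapping patterns}\label{sec:tours}
A \emph{tour} $\omega$ for a pattern $a$ is a random subtree that starts by visiting the root. A visited node $c$ is \emph{open} if it is active and $a\not\subseteq C_c$. At each open node, independently, the tour draws $U=(i_1,\dots,i_j)$ with entries i.i.d.\ uniform in $a\setminus C_c$. It also draws $t$ uniformly from $\{0,\dots,j-1\}$, and it visits all $(i_1,\dots,i_t)$-children of $c$. The cells visited at any one depth are disjoint.

Tours for the true patterns appear only in the analysis. The algorithm uses tours for another purpose. A filter cannot see the part of a pattern that other patterns already cover, and we recover such parts from fresh patterns drawn from $\pi$. For each open node $c$, with its sequence $U$, and for each literal $\ell$, define the \emph{piece}
\[
Y_{c,\ell}=\{x\in X_c:\ a(x)=1,\ g_{c,U}(x)<1/2,\ x_\ell=0\}.
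\]
The piece is \emph{hidden} in a pattern set $A'$ if $D(Y_{c,\ell}\cap\{f_{A'}=0\})\le8\theta D(X_c)$. Algorithm~\ref{alg:main} puts these parts together.

\begin{algorithm}[h]
\caption{Learning with filters and certificates}\label{alg:main}
\begin{algorithmic}[1]
\State Draw the reference sample and build the tree.
\State Take as candidates $C_c$ for every node $c$, and $b_{c,U}$ for every active $c$ and every $U\in[n]^j$.
\State For each candidate $b$, estimate $D(b=1,f_A=0)$ to within $\delta/B$. Let $\cL$ be the list of candidates whose estimate is at most $\delta/B$.
\State Independently $W$ times, draw a pattern from $\pi$ and a tour for it.
\State For each piece $Y_{c,\ell}$ of these tours, estimate $D(Y_{c,\ell}\cap\{f_A=0\})$ to within $\theta D(X_c)$. Keep the piece if the estimate is at most $9\theta D(X_c)$.
\State Predict $h(x)=1$ if $f_\cL(x)=1$ or $x$ lies in a kept piece. Otherwise predict $h(x)=0$.
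\end{algorithmic}
\end{algorithm}

\section{Guarantees from the Priors}\label{sec:guarantees}
We return to the setting of Section~\ref{sec:model}, where $D$ is unknown. All proofs are in Appendix~\ref{sec:proofs}.

\begin{thm}\label{thm:main}
There is an algorithm with the following property. Take any $\Lambda$-stable prior $P$, given by samplers for its reference laws, any distribution $D$ fixed before $A\sim P$ is drawn, and any unknown rates $\rho_+,\rho_-\ge(1+\Delta)/2$. From random examples the algorithm produces a classifier $h$ with
\[
\E\,\err(h)\le\varepsilon,
\]
where the expectation is over $A$, the examples and the algorithm's coins. The number of examples, and the time to construct and to evaluate $h$, are at most
\begin{equation}\label{eq:time}
\exp\Big(O\Big(\log^2n\cdot\log^2\frac{n\Lambda}{\varepsilon\Delta}\Big)\Big).
\end{equation}
\end{thm}

The bound does not involve the lengths of the patterns, the size of the pools they come from, or any property of $D$. Since $f_A$ is the best possible predictor of $y$, the expected accuracy of $h$ is within $\varepsilon$ of that of any method, including exact MAP inference. By Markov's inequality, running the algorithm with $\varepsilon\eta$ in place of $\varepsilon$ gives error at most $\varepsilon$ with probability at least $1-\eta$.

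The pieces in $h$ are not patterns, but they are needed only where true patterns overlap. Elsewhere the algorithm is a pattern miner with no maximum length. Say that a list $\cL$ \emph{misses} $x$ if exactly one $a\in A$ applies to $x$, and no $b\in\cL$ with $b\supseteq a$ applies to $x$.

\begin{thm}\label{thm:mine}
Under the assumptions of Theorem~\ref{thm:main}, suppose also that $\rho_+$ and $\rho_-$ are known. Within the bound \eqref{eq:time} one can mine a list $\cL$ of patterns such that
\[
\E\,D(f_\cL=1,\ f_A=0)\le\varepsilon\qquad\text{and}\qquad \E\,D(\{x:\cL\text{ misses }x\})\le\varepsilon.
\]
\end{thm}

Thus, apart from a set of small probability, an observation with a unique explanation is covered by a mined pattern that contains every literal of that explanation.

Because long patterns cost nothing extra, we can enlarge the set of literals and go beyond depth two. A \emph{$k$-CNF} is a conjunction of any number of clauses, each of which is a disjunction of between $1$ and $k$ literals.

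\begin{thm}\label{thm:cnf}
Let the target be the disjunction of $M$ independent random $k$-CNF formulas, each from a law that the learner can sample. For every $D$ fixed before the target is drawn, and with label noise as in Theorem~\ref{thm:main}, the target can be learned to expected error $\varepsilon$ in time
\[
\exp\Big(O\Big(k^2\log^2n\cdot\log^2\frac{n^kM}{\varepsilon\Delta}\Big)\Big).
\]
The same holds for a pattern set made of $M$ independent samplable groups of between $1$ and $k$ patterns, with arbitrary dependence inside each group.
\end{thm}

This bound is still quasi-polynomial when $k$ is polylogarithmic. Finally, the requirement that $D$ be fixed first cannot be dropped without solving the worst-case problem.

\begin{prop}\label{prop:order}
For all $M$ and $n_0$ there is an efficiently samplable prior with $M$ independent patterns over $2Mn_0$ literals that has the following property. Suppose that a learner has expected error $\varepsilon$ under this prior even when $D$ may depend on $A$. Then, with polynomial overhead, it learns \emph{every} set of $M$ patterns over $n_0$ literals, under every distribution, to expected error $\varepsilon$.
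\end{prop}

\section{Conclusion}
A prior over \textit{or}'s of \textit{and}'s can do more for computation than prune a search space. If the prior can be sampled and its patterns are close to independent, then prediction takes quasi-polynomial time under every fixed distribution, whatever the lengths of the patterns. We do not know whether polynomial time is possible, whether the classifier can always be taken to be a pattern set, or whether the theorem holds for every samplable prior on pattern sets of polynomial size.

\appendix
\section{Proofs}\label{sec:proofs}
We begin with four lemmas, all in the setting of Section~\ref{sec:alg}. Let $\Gamma(x,x')=\E_{A'\sim Q}[f_{A'}(x)f_{A'}(x')]$, and let $\hat\Gamma$ be the same average over the reference sample. Call the reference sample \emph{good} if $|\Gamma-\hat\Gamma|\le\gamma/K^2$ on all pairs from the list. By Hoeffding's inequality and a union bound over $s^2$ pairs, it is good with probability at least $1-\delta$. The tree and the filters depend only on the list and the reference sample, so they are independent of $A$.

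\begin{lm}\label{lm:filter}
Let $c$ be active and $U\in[n]^j$. Write $g=g_{c,U}$ and $\varphi=\varphi_{c,U}$.
\begin{enumerate}
\item[(a)] $|\varphi|\le K$.
\item[(b)] If $g(x)\ge1/2$, then $r_U(x)\ge\beta$.
\item[(c)] Call $\varphi$ \emph{quiet} for $A'$ if $|\E_c[\varphi v_\ell f_{A'}]|\le\theta$ for all $\ell\in[n]$. If the reference sample is good, then $\varphi$ is quiet for $A'\sim Q$ with probability at least $1-\delta/\Lambda$.
\end{enumerate}
\end{lm}

\begin{proof}
Since $J(g)\le J(0)\le1$, we have
\begin{equation}\label{eq:norm}
\|g\|^2+\kappa\,\E_c[t_U(x)g(x)^2]\le1/\gamma.
\end{equation}
Hence $|g(x)|\le\gamma^{-1/2}$. Only one term of \eqref{eq:filter} is nonzero at any point, so $|\varphi|\le\max\{1+\gamma^{-1/2},\,\kappa j\gamma^{1/2}\}\le K$, using $\kappa\ge1/\gamma$. This is (a).

Because $g\in\cG_c$, we have $g(x)=\langle g,k(x)\rangle$, and the left side of \eqref{eq:norm} equals $g^\top T_Ug$. By Cauchy--Schwarz,
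\[
g(x)^2\le(g^\top T_Ug)\,\big(k(x)^\top T_U^{-1}k(x)\big)\le r_U(x)/\gamma.
\]
This gives (b).

The function $J$ is differentiable, and $\nabla J(g)=0$ reads $\E_c[\varphi\psi]=\gamma g$. By \eqref{eq:norm}, $\|\E_c[\varphi\psi]\|^2\le\gamma$. In coordinates, this says
\[
\sum_{\ell=1}^n\frac1{N_0}\sum_{u=1}^{N_0}\big(\E_c[\varphi v_\ell f_{A_u}]\big)^2\le n\gamma.
\]
The $\ell$-th summand is the average of $(\varphi v_\ell)(x)\,(\varphi v_\ell)(x')\,\hat\Gamma(x,x')$ over independent $x,x'$ in $X_c$. By (a), replacing $\hat\Gamma$ with $\Gamma$ changes it by at most $\gamma$. Therefore
\[
\E_{A'\sim Q}\sum_{\ell=1}^n\big(\E_c[\varphi v_\ell f_{A'}]\big)^2\le2n\gamma=\theta^2\delta/\Lambda,
\]
and Markov's inequality gives (c).
\end{proof}

\begin{lm}\label{lm:cert}
Let $c$ be active and let $V$ have length less than $j$.
\begin{enumerate}
\item[(a)] The loop that defines $\cert_V(x)$ makes at most $70\ln N$ updates, and $\cert_V$ takes at most $H$ values on $X_c$.
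\item[(b)] If $r_V(x)\ge\beta$ and $r_{Vi}(x)\ge\frac34r_V(x)$, then $i\in\cert_V(x)$.
\item[(c)] $\Pr_c\big(x\text{ violates a literal of }\cert_V(x)\big)\le\delta/(\Lambda R)$.
\end{enumerate}
\end{lm}

\begin{proof}
Let $\Phi(\Theta)=\ln\tr e^\Theta-w^\top\Theta w$. This is nonnegative, because $\ln\tr e^\Theta$ is at least the largest eigenvalue of $\Theta$. Also $\Phi(0)\le\ln N$. Consider an update $\Xi=\pm F_i/8$. We use the Golden--Thompson inequality, which states that $\tr e^{\Theta+\Xi}\le\tr(e^\Theta e^\Xi)$ for symmetric matrices. Since $e^\Xi\preceq I+\Xi+\Xi^2$, it gives
\[
\Phi(\Theta+\Xi)-\Phi(\Theta)\le\tr(\sigma\Xi)-w^\top\Xi w+\frac1{64}\le-\frac18\Big(\frac14-\frac1{100}\Big)+\frac1{64}<-\frac1{70}.
\]
So there are at most $70\ln N$ updates. The certificate is determined by the sequence of updates, and each update is one of $2n$ possibilities. Counting also the empty certificate used when $r_V(x)<\beta$, we obtain (a).

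When the loop stops, $|p_i-q_i|\le1/4$ for every $i$. Under the assumptions of (b), equation \eqref{eq:q} gives $q_i\le1/4$, so $p_i\le1/2$. This proves (b).

Conversely, if $\ell\in\cert_V(x)$, then $r_V(x)\ge\beta$ and $q_\ell\le3/4$, so $r_{V\ell}(x)\ge\beta/4$. Since $\kappa\Sigma_\ell\preceq T_{V\ell}$ and $\dim\cG_c\le N$,
\[
\E_c[v_\ell(x)\,r_{V\ell}(x)]=\tr\big(\Sigma_\ell T_{V\ell}^{-1}\big)\le N/\kappa.
\]
By Markov's inequality and a union bound over $\ell$, the probability in (c) is at most $4nN/(\kappa\beta)=\delta/(\Lambda R)$.
\end{proof}

There are at most $N$ sequences of length less than $j$, so each node has at most $NH$ children. The tree thus has at most $(NH)^{R+1}$ nodes, and there are at most $B$ candidates. Since $D$ is known, $|\varphi|\le K$, and active cells have mass at least $\zeta$, each estimate in Algorithm~\ref{alg:main} and in \eqref{eq:read} is supplied by one query of tolerance $\iota$.

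Fix a pattern $a$, a tour $\omega$ for it, and a point $x$ with $a(x)=1$. The \emph{walk} of $x$ starts at the root. At a node $c$ it applies the first of the following rules that fits.
\begin{enumerate}
\item If $x$ violates a literal of $C_c$, then $x$ is \emph{lost}.
\item If $a\subseteq C_c$, then $x$ is \emph{certified}.
\item If $c$ is not active, then $x$ is \emph{lost}.
\item If $g_{c,U}(x)<1/2$ for the sequence $U$ that the tour drew at $c$, then $x$ is \emph{exposed} at $(c,U)$.
\item Otherwise the walk moves to the visited child of $c$ whose cell contains $x$.
\end{enumerate}
The next lemma is the dichotomy described in the introduction.

\begin{lm}\label{lm:tour}
For every pattern $a$, we have $\E_\omega\,D(\{x:a(x)=1,\ x\text{ is lost}\})\le3\delta/\Lambda$.
\end{lm}

\begin{proof}
\textbf{Step 1: Wrong certificates and small cells.} Fix the tour. If $x$ is lost by rule 1, then it violates the certificate that it received at the previous node. The open cells at each of the $R$ possible depths are disjoint. By Lemma~\ref{lm:cert}(c), such points have total mass at most $\delta/\Lambda$. By Lemma~\ref{lm:cert}(a), the tour visits at most $RH^R$ nodes of depth less than $R$. Those of mass less than $\zeta$ have total mass at most $RH^R\zeta=\delta/\Lambda$. Every other lost point reaches a node $c$ of depth $R$ with $a\not\subseteq C_c$.

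\smallskip\noindent
\textbf{Step 2: Progress in one round.} Now fix $x$ and let the tour be random. Let $L_d=|a\setminus C_c|$ if the walk reaches a node $c$ of depth $d$, and let $L_d=0$ if it stops earlier. We claim that
\begin{equation}\label{eq:progress}
\E L_{d+1}\le\tfrac58\,\E L_d.
\end{equation}
Condition on the walk reaching a given node $c$ of depth $d$. If one of rules 1--3 applies, then $L_{d+1}=0$. Otherwise $c$ is open, and its choices $U=(i_1,\dots,i_j)$ and $t$ are fresh. Write $V_t=(i_1,\dots,i_t)$. Let $\xi$ be the fraction of $a\setminus C_c$ that lies outside $\cert_{V_t}(x)$, and let $e=\Pr(g_{c,U}(x)<1/2)$. Then
\[
L_{d+1}=L_d\cdot\xi\cdot\mathbf 1[g_{c,U}(x)\ge1/2].
\]
Given $t$ and $V_t$, the literal $i_{t+1}$ is uniform in $a\setminus C_c$. Hence $\E\xi=\Pr(i_{t+1}\notin\cert_{V_t}(x))$.

Suppose that $g_{c,U}(x)\ge1/2$. By Lemma~\ref{lm:filter}(b),
\[
1\ge r_{V_0}(x)\ge r_{V_1}(x)\ge\dots\ge r_{V_j}(x)\ge\beta.
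\]
The ratio of consecutive residuals can be below $3/4$ at most $\ln(1/\beta)/\ln(4/3)\le j/4$ times. For every other value of $t$, Lemma~\ref{lm:cert}(b) gives $i_{t+1}\in\cert_{V_t}(x)$. Since $t$ is uniform and independent of $U$, it follows that $\E\xi\le e+1/4$. We also have $\xi\le1$, so
\[
\E\big[\xi\cdot\mathbf 1[g_{c,U}(x)\ge1/2]\big]\le\min\{1-e,\ e+1/4\}\le5/8.
\]
This proves \eqref{eq:progress}.

\smallskip\noindent
\textbf{Step 3: Combine Steps 1 and 2.} By \eqref{eq:progress}, $\Pr(L_R\ge1)\le n(5/8)^R\le n/Z=\delta/\Lambda$. We average this over $x$ and add the two bounds of Step 1.
\end{proof}

\begin{lm}\label{lm:cover}
Suppose that all queries are answered to within $\iota$. Let $a\in A$, let $\omega$ be any tour for $a$, and let $a(x)=1$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] Some $b\in\cL$ has $b\supseteq a$ and $b(x)=1$.
\item[(ii)] $x$ is lost.
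\item[(iii)] $x$ is exposed at some $(c,U)$, and $\varphi_{c,U}$ is not quiet for $A-a$.
\item[(iv)] $x$ lies in a piece of $\omega$ that is hidden in $A-a$.
\end{enumerate}
\end{lm}

\begin{proof}
A candidate that contains $a$ has no false positives, so it belongs to $\cL$. If $x$ is certified at $c$, then (i) holds with $b=C_c$. It remains to treat the case where $x$ is exposed at $(c,U)$ and $\varphi=\varphi_{c,U}$ is quiet for $A-a$. Since $f_A=f_{A-a}+a\,(1-f_{A-a})$, for every $\ell$ we have
\[
|\hat m_\ell-z_\ell|\le2\theta,\qquad\text{where}\quad z_\ell=\E_c\big[\varphi\,v_\ell\,a\,(1-f_{A-a})\big].
\]
If $\ell\in a$, then $v_\ell\,a=0$, so $z_\ell=0$ and $\ell\in b_{c,U}$. Thus $b_{c,U}\supseteq a$, and (i) holds unless $x$ violates some $\ell\in b_{c,U}$. In that case $x\in Y_{c,\ell}$ and $z_\ell\le4\theta$. All entries of $U$ belong to $a$, so $\varphi=(1-g_{c,U})_+$ wherever $a$ holds. The integrand of $z_\ell$ is therefore nonnegative, and it exceeds $1/2$ on $Y_{c,\ell}\cap\{f_{A-a}=0\}$. This set has conditional probability at most $8\theta$ in $X_c$, which is (iv).
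\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
\textbf{Step 1: A known list and accurate queries.} We show that $\E\,\err(h)\le10\delta$ in the setting of Section~\ref{sec:alg}, even if the answers to the queries are chosen adversarially within the tolerance. Fix a good reference sample, at a cost of $\delta$.

First consider false positives. Each of the at most $B$ patterns in $\cL$ contributes mass at most $2\delta/B$. Each kept piece $Y_{c,\ell}$ contributes at most $10\theta D(X_c)$. The open cells of one tour have total mass at most $R$, so the kept pieces contribute at most $10\theta WRn=\delta$. The total is at most $3\delta$.

For false negatives, define
\[
\alpha(A',x)=\Pr_{a\sim\pi,\ \omega}\big(x\text{ lies in a piece of }\omega\text{ that is hidden in }A'\big),
\]
where $\omega$ is a tour for $a$. A piece that is hidden in $A-a$ is also hidden in $A$, so $\alpha(A,x)\ge\alpha(A-a,x)$. Suppose that $f_A(x)=1$ and $h(x)=0$. Choose $a\in A$ with $a(x)=1$, and any tour $\omega$ for it. Case (i) of Lemma~\ref{lm:cover} is excluded, and the algorithm keeps every sampled piece that is hidden in $A$. So one of the following events occurs.
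\begin{enumerate}
\item[$E_1$:] $x$ is lost.
\item[$E_2$:] $x$ is exposed at a filter that is not quiet for $A-a$.
\item[$E_3$:] $x$ lies in a piece of $\omega$ that is hidden in $A-a$, and $\alpha(A-a,x)\le\delta/\Lambda$.
\item[$E_4$:] $\alpha(A,x)>\delta/\Lambda$, but none of the $W$ sampled tours has a piece that contains $x$ and is hidden in $A$.
\end{enumerate}
None of these events depends on the answers to the queries. The event $E_4$ does not involve $a$ or $\omega$, and its probability is at most $(1-\delta/\Lambda)^W\le e^{-1/\delta}\le\delta$.

Let $G(a,A')$ be the probability, over $\omega$ and $x\sim D$, that $a(x)=1$ and one of $E_1,E_2,E_3$ occurs with $A'$ in place of $A-a$. By \eqref{eq:stable}, the expected mass of the false negatives is at most
\[
\delta+\E_{A\sim P}\sum_{a\in A}G(a,A-a)\le\delta+\Lambda\,\E_{a\sim\pi,\,A'\sim Q}\,G(a,A').
\]
In the last expectation, $A'$ is independent of $(a,\omega,x)$. By Lemma~\ref{lm:tour}, $E_1$ has probability at most $3\delta/\Lambda$. The filter at which $x$ is exposed is determined by $(a,\omega,x)$, so by Lemma~\ref{lm:filter}(c), $E_2$ has probability at most $\delta/\Lambda$. Conditioning on $(A',x)$ and using the definition of $\alpha$ shows that $E_3$ has probability at most $\delta/\Lambda$. The false negatives thus have expected mass at most $6\delta$, and $\E\,\err(h)\le\delta+3\delta+6\delta=10\delta$.

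\smallskip\noindent
\textbf{Step 2: Noisy examples in place of queries.} Keep $D$ known, and suppose that we receive independent noisy examples from it. For $|\chi|\le1$,
\[
\E[\chi y]=(1-\rho_-)\,\E_D[\chi]+(\rho_++\rho_--1)\,\E_D[\chi f_A].
\]
Let $\iota'=\iota\Delta/4$. Suppose that we know $\E[\chi y]$ to within $\iota'$, and that we have guesses in $[(1+\Delta)/2,1]$ within $\iota'$ of the two rates. Solving the identity then gives $\E_D[\chi f_A]$ to within $4\iota'/\Delta=\iota$.

Run Algorithm~\ref{alg:main} once for each pair of guesses on a grid of spacing at most $\iota'$. Estimate each $\E[\chi y]$ from fresh examples, using enough of them that all estimates are accurate with probability at least $1-\delta$. The run with the guesses nearest to the true rates returns a classifier $h^*$ with $\E\,\err(h^*)\le11\delta$.

Next, use fresh examples to estimate $\Pr(h(x)\ne y)$ to within $\delta$ for every run, with total failure probability at most $\delta$. Select the run with the smallest estimate. Every classifier $h$ satisfies
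\[
\Delta\,\err(h)\le\Pr(h(x)\ne y)-\Pr(f_A(x)\ne y)\le\err(h).
\]
The selected classifier therefore has expected error at most $(11\delta+2\delta)/\Delta+\delta\le14\delta/\Delta$. By Hoeffding's inequality, the number $m$ of examples used can be taken polynomial in $B$, $W$, $n$, $1/\iota$ and $1/\delta$. In particular, it does not depend on $s$.

\smallskip\noindent
\textbf{Step 3: An unknown distribution.} Let $s=\lceil(m+1)^2/\delta\rceil$. Store $s-1$ examples from $D$, together with all the coins and sampler outputs needed below. To classify a new point $x$, insert it at a uniformly random position among the stored observations, and let $\hat D$ be uniform on the resulting list. Run Step 2 for $\hat D$. Whenever it requests an example, choose a uniformly random position and supply that observation with its stored label, using the label $0$ at the position of $x$. Return the prediction at $x$.

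For $x\sim D$ the list is i.i.d.\ and independent of $A$. Given the list and $A$, the position of $x$ and the $m$ requested positions are independent and uniform. They are all distinct except with probability at most $(m+1)^2/s\le\delta$. When they are distinct, the experiment can be coupled to agree with an ideal one in which every request receives a fresh noisy label. In the ideal experiment, Step 2 receives independent examples from $\hat D$, and its output is independent of the position of $x$. So its probability of a mistake at $x$ equals its expected error under $\hat D$. Altogether, $\E\,\err(h)\le14\delta/\Delta+\delta\le\varepsilon$.

\smallskip\noindent
\textbf{Step 4: Running time.} We have $1/\gamma=Z^{O(1)}$, so $j$ and $R$ are $O(\log Z)$. Hence $\log N=O(\log n\log Z)$ and $\log H=O(\log^2n\log Z)$. It follows that $B$, $K$, $1/\zeta$, $1/\iota$, $m$, $s$ and $N_0$ are all at most $\exp(O(\log^2n\log^2Z))$.

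The work is polynomial in these quantities. Indeed, we may take $\delta$ and $\Lambda$ to be rational. Minimizing \eqref{eq:J} is then a convex quadratic program with rational data, which can be solved exactly in polynomial time. The residuals are rational as well. The numbers $p_i$ are needed only to within $1/100$, and they involve square roots of matrices $T_V\succeq I$ and exponentials of matrices of norm $O(\log N)$. This proves \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:mine})]
First work in the setting of Section~\ref{sec:alg}, with a good reference sample. As above, the false positives of $\cL$ have mass at most $2\delta$. Suppose that $\cL$ misses $x$, and let $a$ be the unique pattern of $A$ that applies to $x$. Then $f_{A-a}(x)=0$, and for every tour one of cases (ii)--(iv) of Lemma~\ref{lm:cover} holds. The bounds on $E_1$ and $E_2$ show that (ii) and (iii) contribute at most $4\delta$ to the expected missed mass. For any $A'$, the points with $f_{A'}(x)=0$ in the hidden pieces of one tour have mass at most $8\theta Rn$. By \eqref{eq:stable}, case (iv) contributes at most $8\theta Rn\Lambda\le\delta$.

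For unknown $D$, draw a list of $s$ examples and let $\hat D$ be uniform on it. Simulate the queries as in Steps 2 and 3 above, using the known rates and no test point. A bad reference sample, an inaccurate query and a repeated position each have probability at most $\delta$. So both expectations in the theorem are at most $8\delta$ with $\hat D$ in place of $D$.

There are at most $(2^n+1)^B$ possible lists $\cL$. Given $A$, each list determines the two sets of points in the theorem. Increase $s$, if necessary, to a large enough constant multiple of $(nB+\ln(1/\delta))/\delta^2$. By Hoeffding's inequality, with probability at least $1-\delta$, the measures $D$ and $\hat D$ agree to within $\delta$ on all these sets. Both expectations are thus at most $10\delta\le\varepsilon$, and the bound \eqref{eq:time} still holds.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:cnf})]
Treat every disjunction of between $1$ and $k$ literals as a new literal. There are at most $n^k$ of these, and a $k$-CNF is a single pattern over them. Apply Proposition~\ref{prop:priors}(a) and Theorem~\ref{thm:main}. For the last statement, the distributive law writes a disjunction of at most $k$ patterns as a $k$-CNF, with one clause for each way of choosing a literal from every pattern.
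\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:priors})]
(a) Let $Q_m$ be the law of the set with its $m$-th pattern omitted. The left side of \eqref{eq:stable} is $\sum_m\E_{\pi_m\times Q_m}G$. This is at most $\sum_{m,m'}\E_{\pi_m\times Q_{m'}}G=M^2\,\E_{\pi\times Q}G$, where $\pi$ and $Q$ are the uniform mixtures of the $\pi_m$ and of the $Q_m$.

(b) Let $\pi$ be the law of one pattern, and let $Q=P$. Let $G_m$ be the expectation of $G(a,A')$ when $a\sim\pi$ and $A'$ consists of $m$ further independent draws. The left side of \eqref{eq:stable} is $\sum_{m\ge1}m\Pr(|A|=m)\,G_{m-1}$. The claim follows from $m\Pr(|A|=m)\le\lambda\Pr(|A|=m-1)$.

(c) Let $P$ be the conditioned prior. Suppose that $|A'|<M$ and that $a\notin A'$ lies in pool $l$. Let the pool have $N_l$ patterns, of which $M_l$ are in $A'$. Then $M_l\le N_l-1$ and $M_l+\alpha_l\le M\alpha_l$, so
\[
\frac{P(A'\cup\{a\})}{P(A')}=\frac{M_l+\alpha_l}{N_l-M_l-1+\beta_l}\le\frac{M\alpha_l}{\beta_l}\le2M\,\frac{\alpha_l}{\alpha_l+\beta_l}.
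\]
Summed over all patterns, the weights $\alpha_l/(\alpha_l+\beta_l)$ give the unconditioned mean size, which is at most $M$. Take $\pi$ proportional to these weights and $Q=P$. Multiplying by $P(A')G(a,A')$ and summing over $a$ and $A'$ gives \eqref{eq:stable} with $\Lambda=2M^2$.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:order})]
Index the literals by $(m,i,b)\in[M]\times[n_0]\times\{0,1\}$. The prior draws independent uniform bits $z_{m,i}$ and sets $a_m=\{(m,i,z_{m,i}):i\in[n_0]\}$.

Let $t_1,\dots,t_M\subseteq[n_0]$ be arbitrary unknown patterns. Draw independent uniform bits $u_{m,i}$, and map each observation $x\in\{0,1\}^{n_0}$ to the vector $x'$ with
\[
x'_{(m,i,u_{m,i})}=1,\qquad x'_{(m,i,1-u_{m,i})}=x_i.
\]
This map does not use the $t_m$. Put $z_{m,i}=u_{m,i}\oplus\mathbf 1[i\in t_m]$. These bits are uniform and independent, and $a_m(x')=t_m(x)$ for every $m$ and $x$. The mapped examples are therefore labeled by a pattern set drawn from the prior. For fixed $t_1,\dots,t_M$, their distribution is a function of that pattern set. Run the learner on them and compose its classifier with the map.
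\end{proof}

\end{document}
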